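# The Ordinal Price of Postponement in Polynomial Time Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in the limit can achieve polynomial update time by postponing its work until enough data have arrived. Case and Kötzing restricted this trick by requiring each datum to be correctly postdicted once an ordinal countdown for that datum has run out. They showed that the $k$-fold exponential time functions need a countdown from exactly $\omega\cdot k$.

This paper determines *which* sets of functions can be learned in this way. Let $\omega^2\le\alpha<\varepsilon_0$. A set is polytime learnable, with $\alpha$-delayed postdictive completeness on all inputs, iff the runtimes of its members obey a bound given by the $\alpha$-th Hardy function, relativized to the sizes of their own values. For $\{0,1\}$-valued functions the bound is $H_{\omega\cdot\alpha}(2^{x^c})$, with one constant $c$ for the whole set. Hence the least delays for the elementary functions, the primitive recursive functions and the provably total functions of Peano Arithmetic are $\omega^2$, $\omega^\omega$ and $\varepsilon_0$.

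The delay also has a meaning that involves no time bounds. A set is learnable in this way with some delay below $\varepsilon_0$ iff it has a learner which Peano Arithmetic proves reliable. With all feasible ordinal notations allowed, one obtains exactly reliable learning.

The ordinal $\omega^2$ is a threshold. Below it, the characterization would imply a collapse of complexity classes, and it follows from $\mathbf E=\mathbf{NE}$. At $\omega^2$, learning power first depends on the system of notations.

## 1 Introduction

In Ex-learning [Gol67], a learner reads the values $g(0),g(1),\dots$ of a computable function and conjectures a program after each one. It succeeds iff its conjectures stabilize on a program for $g$. The learner is *postdictively complete* iff each conjecture reproduces the data read so far. It is *postdictively consistent* iff no conjecture halts with a value that contradicts these data.

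Pitt [Pit89] observed that a polynomial bound on the time for each conjecture does not restrict Ex-learning. The learner can work on a short prefix of its input and use the rest as padding. Postdictive completeness interferes with such *postponement*, and one would like to know exactly how much postponement survives.

Akama and Zeugmann [AZ08] allowed the last $\delta$ data to go unexplained. Case and Kötzing [CK08] replaced $\delta$ by a separate countdown for each datum, through ordinal notations or through any graph without infinite computable paths. For polytime learners they proved that the $k$-fold exponential time functions are learnable with delay $\omega\cdot k$ and with no smaller delay [CK08, Theorems 3.5 and 3.6]. Their later paper [CK09] treats postponement in language learning. These results place particular sets on either side of a boundary. We know of no earlier description of the boundary itself, and of no result on the cost of polynomial time at $\omega^2$ or beyond.

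Section 2 fixes notation. Section 3.1 contains our main result, Theorem 3.6. For $\omega^2\le\alpha<\varepsilon_0$ it gives explicit sets $\mathrm{Hon}_{\alpha,c}$, defined by runtimes alone, such that
$$\mathcal S\in\mathbf{PF}\mathcal T\mathbf{Pcp}_\alpha\mathbf{Ex}\iff\exists c:\ \mathcal S\subseteq \mathrm{Hon}_{\alpha,c}.$$
The left side says that $\mathcal S$ has a polytime learner which is postdictively complete with delay $\alpha$ on all inputs. Nothing is assumed about $\mathcal S$.

Each $\mathrm{Hon}_{\alpha,c}$ is learned by a clocked enumeration of programs. Pitt wished to exclude enumeration techniques, but at these delays they achieve everything that can be achieved. The theorem also shows that the learner gains nothing from being merely postdictively consistent, or from having elementary time, as long as its counts have polynomial length.

Section 3.2 reduces the bound to a classical Hardy function and derives the following values.

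| Set of functions | Least delay for polytime learning |
|---|---|
| $k$-fold exponential time [CK08] | $\omega\cdot k$ |
| elementary | $\omega^2$ |
| Grzegorczyk class $\mathcal E^{k+1}$, $k\ge2$ | $\omega^k$ |
| primitive recursive | $\omega^\omega$ |
| provably total in $\mathrm I\Sigma_n$, $n\geq 1$ | a tower of $n+1$ $\omega$'s |
| provably total in Peano Arithmetic | $\varepsilon_0$ |

Section 3.3 explains why the range studied in [CK08] is different. There a target function can carry certificates for its own earlier values, and learning captures nondeterministic time intersected with its complement (Theorem 3.10).

A learner is *reliable* iff it never converges to a wrong program [BB75, Min76]. Delayed postdictive completeness on all inputs implies reliability [CK08, §4.1]. Section 4.1 proves the converse, with polytime learners. It then shows that the delay measures how strong a theory is needed to *prove* some learner for the set reliable (Theorem 4.4). Section 4.2 shows that the choice of feasible notations is immaterial below $\omega^2$, while at $\omega^2$ a suitable choice permits any computable amount of postponement.

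Several of our tools have earlier sources.

- Describing learnability by runtimes relative to the target's own values is due to Blum and Blum [BB75]. Akama and Zeugmann [AZ08] did this for finite delays, without time bounds on the learner.
- Lemma 3.3 clocks the Blums' enumeration in the manner of [CK08]. The search in Lemma 3.4 is of the kind used by Fulk [Ful88].
- Lemma 2.1 is a form of the known bounds on controlled descending sequences [KS81, BCW94, Sch14]. Slowing down such sequences is a familiar device in proof theory [FS95].
- Theorem 4.4 uses the classical ordinal analysis of arithmetic, which we quote.

## 2 Mathematical Preliminaries

Unexplained notation is from [CK08]. $\mathcal R$ is the set of total computable functions, and a *predicate* is a $\{0,1\}$-valued member of $\mathcal R$. We write $\exp^k$ for the $k$-th iterate of $\lambda y.2^y$. A function or set is *elementary* iff it is computable in time $\exp^k$ for some $k$.

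We use the Turing machine system $\varphi$ of [RC94], with runtimes $\Phi$. Given $e$, $x$ and a tally $t$, one can test $\Phi_e(x)\le t$ in polytime, and if so compute $\varphi_e(x)$. There is a polytime function $\mathrm{patch}_0$ that maps a finite sequence to a program for its extension by zeros. We let
$$\mathrm{TIME}(t)=\{\varphi_e\in\mathcal R\mid \forall^\infty x:\Phi_e(x)\le t(x)\}.$$
Note that $t$ is applied to $x$ itself, rather than to the length $|x|$.

A finite sequence $\sigma$ has $\#\sigma$ elements. $\sigma[n]$ and $g[n]$ denote initial segments with $n$ elements, and $[\mathcal S]$ is the set of initial segments of members of $\mathcal S$. Sequences are coded as in [CK08], where an entry of dyadic length $l$ takes $2l+1$ bits. We let $\|\sigma\|$ be one more than the length of the code. Then:

- $\#\sigma<\|\sigma\|$, and $\|\sigma\|$ increases strictly under extension;
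- every entry of $\sigma$ is less than $2^{\|\sigma\|}$;
- fewer than $2^L$ sequences have $\|\sigma\|\le L$;
- if $\sigma$ is $\{0,1\}$-valued, then $\|\sigma\|\le3\#\sigma+1$.

### 2.1 Ordinal Notations and Hardy Functions

By a *feasible system* we mean a feasibly related feasible system of ordinal notations [CKP07, CK08]. In such a system the following take polytime:

- recognizing and comparing notations;
- telling zero, successors and limits apart, and forming predecessors;
- forming sums and products;
- passing from a number to a notation for it;
- splitting a notation into its limit part and its finite part;
- finding the $n$-th member of a fundamental sequence, with $n$ given as a tally.

Hereditary Cantor normal forms with binary coefficients form a feasible system for the ordinals below $\varepsilon_0$. Greek letters used as delays refer to this system. We set $\omega_0=1$ and $\omega_{n+1}=\omega^{\omega_n}$.

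Let $N(\alpha)$ be the largest coefficient occurring anywhere in the hereditary normal form of $\alpha$, with $N(0)=0$. A notation of length $l$ has $N(\alpha)<2^l$. Also $N(\beta)\le N(\omega\cdot\beta)\le N(\beta)+1$.

Put $0[m]=0$ and $(\beta+1)[m]=\beta$. For limit ordinals, displayed with their last summand, put
$$(\gamma+\omega^{\beta+1})[m]=\gamma+\omega^\beta\cdot m,\qquad(\gamma+\omega^\lambda)[m]=\gamma+\omega^{\lambda[m]}\quad(\lambda\text{ a limit}).$$
Then $N(\alpha[m])\le\max(N(\alpha),m)$. For nondecreasing $b:\mathbb N\to\mathbb N$, the *Hardy functions with control* $b$ are
$$H^b_0(n)=n,\qquad H^b_\alpha(n)=H^b_{\alpha[b(n)]}(n+1)\quad(\alpha>0).\tag{1}$$
The *standard descent of $\alpha$ from $n$* is the sequence $\alpha_n=\alpha[b(n)]$, $\alpha_{n+1}=\alpha_n[b(n+1)],\dots$. Its members $\alpha_i$ with $n\le i<H^b_\alpha(n)$ descend strictly to $0$.

We omit $b$ when it is the identity. This gives the classical Hardy hierarchy, in the version where a limit step also advances the argument. We have $H_\omega(n)=2n+1$ and $H_{\omega^2}(n)\ge2^n$. If no exponent of $\delta$ exceeds any exponent of $\gamma$, then $H_{\gamma+\delta}=H_\gamma\circ H_\delta$.

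**Lemma 2.1.** *Let $\alpha<\varepsilon_0$.*

*(a) If $\beta<\alpha$ and $N(\beta)<m$, then $\beta\le\alpha[m]$.*

*(b) If $\alpha>\beta_n>\dots>\beta_{m-1}$ and $N(\beta_i)<b(i)$ for all $i$, then $H^b_\alpha(n)\ge m$.*

*(c) Let $\beta\le\alpha$, $n\le n'$ and $N(\beta)\le b(n)$. If $b(n+j)<b'(n'+j)$ for all $j$, then $H^b_\beta(n)\le H^{b'}_\alpha(n')$.*

*(d) For fixed $\alpha$, the ordinal $\alpha[m_1]\cdots[m_s]$ is computable in time polynomial in $s+\max_i|m_i|$.*

*Proof of (a).* The successor case is clear. For limits $\alpha=\gamma+\omega^\delta$ we show $\beta<\alpha[m]$ by induction. As $m\ge1$, we have $\alpha[m]>\gamma$, so we may assume $\beta>\gamma$. Then $\beta=\gamma+\omega^\eta\cdot k+\rho$ with $\eta<\delta$, $\rho<\omega^\eta$, $k<m$ and $N(\eta)<m$. If $\delta=\delta'+1$, then $\beta<\gamma+\omega^{\delta'}\cdot m$. If $\delta$ is a limit, then $\eta<\delta[m]$ by induction, and so $\beta<\gamma+\omega^{\delta[m]}$.

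*Proof of (b).* Let $(\alpha_i)$ be the standard descent, with $\alpha_{n-1}=\alpha$. By (a) and induction, $\beta_i<\alpha_{i-1}$ and $\beta_i\le\alpha_i$. Thus $\alpha_{n-1},\dots,\alpha_{m-2}$ are positive, and $H^b_\alpha(n)=H^b_{\alpha_{m-1}}(m)\ge m$.

*Proof of (c).* The standard descent of $\beta$ from $n$ satisfies $N(\beta_{n+j})\le b(n+j)$. Reindex it to start at $n'$ and apply (b).

*Proof of (d).* One step does not increase the nesting depth of a normal form. It increases the largest number of summands in any of its sums by at most one. So all notations that occur have $O(s^a)$ summands in total, where $a$ depends only on $\alpha$. Their coefficients are at most $\max(N(\alpha),m_1,\dots,m_s)$, and each single step takes polytime. □

### 2.2 Limit Learning with Delayed Postdiction

All learners in this paper are total. A learner $h$ *learns* $g$ iff $\lambda n.h(g[n])$ converges to a program for $g$. It learns a set iff it learns every member.

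A *countdown graph* is a directed graph on a subset of $\mathbb N$ with no infinite computable path. A notation $u$ stands for the graph of all notations for smaller ordinals, with edges from larger to smaller ordinals. The graph $\varepsilon_0$ is the whole Cantor system.

**Definition 2.2.** Let $G$ be a countdown graph. A *$G$-timer* is a total computable function $d(\sigma,x)$, whose values are called *counts*. A position $x<\#\sigma$ is *due at* $\sigma$ iff
$$d(\sigma[x+1],x),\ d(\sigma[x+2],x),\ \dots,\ d(\sigma,x)$$
is not a $G$-path. For total $g$, the *deadline* $d^g(x)$ is the least $n>x$ such that $x$ is due at $g[n]$.

A position that is due stays due under extension. Deadlines are finite if $g$ is computable or $G$ is well-founded. The counts $d(\sigma,x)$ for $x<\#\sigma$ form the multicount of [CK08], and "due" is membership in the set $\bot_G$ of [CK08, Definition 2.7].

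**Definition 2.3.** The pair $\langle h,d\rangle$ is *complete at* $\sigma$ iff $\varphi_{h(\sigma)}(x)=\sigma(x)$ for every $x$ due at $\sigma$. It is *consistent at* $\sigma$ iff, for every such $x$, $\varphi_{h(\sigma)}(x)$ is undefined or equals $\sigma(x)$.

We write $\mathcal S\in\mathbf{Pcp}_G\mathbf{Ex}$ iff some $h$ learns $\mathcal S$ and, for some $G$-timer $d$, the pair $\langle h,d\rangle$ is complete at every $\sigma\in[\mathcal S]$. Writing $\mathbf{Pcs}$ for $\mathbf{Pcp}$ replaces completeness by consistency. The prefix $\mathcal T$ imposes the requirement at *every* $\sigma$. The prefix $\mathbf{PF}$ requires $h$ and $d$ to be polytime computable.

Raising an ordinal delay never loses learning power, since the timer can output a non-notation as soon as a position is due.

## 3 Complexity Results

### 3.1 The Characterization

**Definition 3.1.** For a timer $d$ and $c\ge1$, the set of functions that are *honest* for $d$ and $c$ is
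$$\mathrm{Hon}(d,c)=\{g\in\mathcal R\mid g\in\mathrm{TIME}(\lambda x.\|g[d^g(x)]\|^c)\}.$$
For $\alpha<\varepsilon_0$ and total $g$, let
$$D^g_{\alpha,c}(x)=H^b_\alpha(x+1),\quad\text{where }b(i)=2^{\|g[i]\|^c},$$
and let
$$\mathrm{Hon}_{\alpha,c}=\{g\in\mathcal R\mid g\in\mathrm{TIME}(\lambda x.\|g[D^g_{\alpha,c}(x)]\|^c)\}.$$

The definition of $\mathrm{Hon}_{\alpha,c}$ mentions no learner, and its time bound depends on $g$ only through the lengths of the values of $g$.

The first lemma says that the $D^g_{\alpha,c}$ are the latest deadlines available in polytime.

**Lemma 3.2.** *Let $\alpha<\varepsilon_0$.*

*(a) For each $c\geq 1$ there is a polytime $\alpha$-timer $d_{\alpha,c}$ whose deadlines are $D^g_{\alpha,c}$.*

*(b) Let $d$ be an $\alpha$-timer whose counts $d(\sigma,x)$, for $x<\#\sigma$, have length polynomial in $\|\sigma\|$. Then, for all large $c$, we have $d^g(x)\le D^g_{\alpha,c}(x)$ for all $g$ and $x$.*

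*Proof.* For (a), let $d_{\alpha,c}(\sigma,x)=\alpha[b(x+1)]\cdots[b(\#\sigma)]$ with $b(i)=2^{\|\sigma[i]\|^c}$. This takes polytime by Lemma 2.1(d). The counts form a path for as long as each step is applied to a positive ordinal. So (1) gives the deadlines.

For (b), nonempty sequences have $\|\sigma\|\ge2$. Hence for large $c$ the counts have length at most $\|\sigma\|^c$. A count at $g[i]$ that is a notation then has $N$-value less than $2^{\|g[i]\|^c}$. Apply Lemma 2.1(b) to the counts at $g[x+1],\dots,g[d^g(x)-1]$. □

**Lemma 3.3.** *Let $G$ be a polytime decidable countdown graph, $d$ a polytime $G$-timer and $c\ge1$. Then $\mathrm{Hon}(d,c)\in\mathbf{PF}\mathcal T\mathbf{Pcp}_G\mathbf{Ex}$, with timer $d$.*

*Proof.* Let $(e_j,s_j)_{j\in\mathbb N}$ be Cantor's enumeration of all pairs, so that $e_j,s_j\le j$. Say that $j$ *fits* $\sigma$ iff every $x$ due at $\sigma$ satisfies
$$\Phi_{e_j}(x)\le s_j+\|\sigma[n_x]\|^c\quad\text{and}\quad\varphi_{e_j}(x)=\sigma(x),$$
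where $n_x$ is least such that $x$ is due at $\sigma[n_x]$. Let $h(\sigma)=e_j$ for the least $j\le\#\sigma$ that fits $\sigma$. If there is none, let $h(\sigma)=\mathrm{patch}_0(\sigma)$. Then $h$ takes polytime, and $\langle h,d\rangle$ is complete at every $\sigma$.

Let $g\in\mathrm{Hon}(d,c)$. Some $j$ fits all initial segments of $g$, since $s_j$ can absorb the finitely many exceptions to the time bound. Take the least such $j$. Every position eventually becomes due, so $\varphi_{e_j}=g$. Each smaller index fails to fit some segment of $g$, and then fails to fit all longer ones. Hence $h$ converges on $g$ to $e_j$. □

Conversely, a learner can be turned into fast programs for the functions it learns, however slow its own conjectures are.

**Lemma 3.4.** *Let $G$ be a polytime decidable countdown graph and $Q$ an elementary set of sequences. Let the learner $h$ and the $G$-timer $d$ be elementary, with $\langle h,d\rangle$ consistent at every $\tau\in Q$. Then there is an increasing elementary $B$ such that*
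$$g\in\mathrm{TIME}(\lambda x.B(\|g[d^g(x)]\|))$$
*whenever $h$ learns $g$ and all initial segments of $g$ lie in $Q$.*

*Furthermore, if $h$ and $d$ take polytime and $Q$ contains all sequences, then $B(L)=4^L$ suffices. If in addition $\mathbf E=\mathbf{NE}$, then a polynomial suffices.*

*Proof.* Let $h$ converge on $g$ to $e$. Call $\tau$ a *certificate for* $x$ iff $\tau\in Q$, $h(\tau)=e$ and $x$ is due at $\tau$. Since $\varphi_e=g$ is total, consistency gives
$$\tau(x)=g(x)\quad\text{for every certificate $\tau$ for }x.\tag{2}$$
All long enough initial segments of $g$ are certificates for $x$. As $d^g(x)>x$, for all but finitely many $x$ the segment $g[d^g(x)]$ is already one.

To compute $g(x)$, go through all sequences $\tau$ in order of $\|\tau\|$, and output $\tau(x)$ for the first certificate found. For almost all $x$ this examines fewer than $2^L$ sequences, where $L=\|g[d^g(x)]\|$. Each test takes time elementary in $L$, and polynomial in $L$ in the polytime case. Constants depending on $e$ are absorbed for large $x$, because $L>x$. This gives the first two bounds.

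If $\mathbf E=\mathbf{NE}$, then all tally sets in $\mathbf{NP}$ are in $\mathbf P$ [Boo74]. Consider the tally codes of the tuples $(e,x,L,i,a)$ for which there is a $\tau$ with $\|\tau\|\le L$ and $h(\tau)=e$, such that $x$ is due at $\tau$ and the $i$-th symbol of $\tau(x)$ is $a$. Here $a$ is a bit or an end marker. This set is in $\mathbf{NP}$, hence in $\mathbf P$. Try $L=1,2,\dots$ until a certificate exists, and then use (2) to read off $g(x)$ symbol by symbol. The degree of the resulting time bound does not depend on $g$. □

The search costs an exponential. The next lemma recovers this loss from the identity $\omega+\alpha=\alpha$, which holds exactly when $\alpha\ge\omega^2$.

**Lemma 3.5.** *In any feasible system, let $u$ be a notation for an ordinal $\alpha\ge\omega^2$. For each polytime $u$-timer $d$ and each elementary $B$ there is a polytime $u$-timer $d_1$ such that, for all $g$ and $x$,*
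$$d_1^g(x)\ge B(\|g[d^g(x)]\|).$$

*Proof.* It suffices to treat $B(L)=2^L$ and iterate. If $x$ is not due at $\sigma$ for $d$, let $d_1(\sigma,x)$ be a notation for $\omega+d(\sigma,x)$. Otherwise let $n$ be least such that $x$ is due at $\sigma[n]$, and let $d_1(\sigma,x)$ be a notation for the number
$$\max(0,\ 2^{\|\sigma[n]\|}+n-\#\sigma).$$
This takes polytime. The map $\beta\mapsto\omega+\beta$ is strictly increasing, and it sends ordinals below $\alpha$ to infinite ordinals below $\alpha$. So the new counts descend until the sequence has $n+2^{\|\sigma[n]\|}$ elements. □

Now let $\omega^2\le\alpha<\varepsilon_0$. Apply Lemma 3.5 to $d_{\alpha,c}$, and then Lemma 3.2(b) to the result. For every $c$ and every elementary $B$, this gives a $c'$ with
$$\forall g\,\forall x:\quad B(\|g[D^g_{\alpha,c}(x)]\|)\le D^g_{\alpha,c'}(x).\tag{3}$$

**Theorem 3.6.** *Let $\omega^2\le\alpha<\varepsilon_0$ and $\mathcal S\subseteq\mathcal R$. The following are equivalent.*

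*(i) $\mathcal S\in\mathbf{PF}\mathcal T\mathbf{Pcp}_\alpha\mathbf{Ex}$.*

*(ii) $\mathcal S\in\mathbf{PF}\mathcal T\mathbf{Pcs}_\alpha\mathbf{Ex}$.*

*(iii) $\mathcal S\subseteq\mathrm{Hon}_{\alpha,c}$ for some $c$.*

*(iv) There are an elementary learner $h$ for $\mathcal S$ and an elementary $\alpha$-timer $d$ with counts of polynomial length, such that $\langle h,d\rangle$ is consistent throughout some elementary set $Q\supseteq[\mathcal S]$.*

*Furthermore, let $u$ be a notation for any ordinal $\ge\omega^2$ in any feasible system. Then $\mathbf{PF}\mathcal T\mathbf{Pcp}_u\mathbf{Ex}=\mathbf{PF}\mathcal T\mathbf{Pcs}_u\mathbf{Ex}$, and both consist of the subsets of the sets $\mathrm{Hon}(d,1)$ for polytime $u$-timers $d$.*

*Proof.* The implications (i) ⇒ (ii) ⇒ (iv) are trivial. Lemmas 3.2(a) and 3.3 give (iii) ⇒ (i), for every $\alpha<\varepsilon_0$.

Assume (iv). Take $B$ from Lemma 3.4, $c$ from Lemma 3.2(b) and $c'$ from (3). None of them depends on the target function. Each $g\in\mathcal S$ has a program whose runtime on almost all $x$ is at most
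$$B(\|g[d^g(x)]\|)\le B(\|g[D^g_{\alpha,c}(x)]\|)\le D^g_{\alpha,c'}(x).$$
Thus $\mathcal S\subseteq\mathrm{Hon}_{\alpha,c'}$.

For the furthermore clause, Lemmas 3.4 and 3.5 place every set in $\mathbf{PF}\mathcal T\mathbf{Pcs}_u\mathbf{Ex}$ inside some $\mathrm{Hon}(d_1,1)$. Lemma 3.3 places that set in $\mathbf{PF}\mathcal T\mathbf{Pcp}_u\mathbf{Ex}$. □

By (iv), the prefix $\mathcal T$ may be dropped from (i) and (ii) whenever $[\mathcal S]$ is elementary. This covers every set that contains all functions of finite support. It also covers every set of predicates that contains all predicates of finite support.

Some such hypothesis is needed. The set $\{g\in\mathcal R\mid\varphi_{g(0)}=g\}$ lies in $\mathbf{PFPcp}_0\mathbf{Ex}$, but it has no reliable learner [BB75].

### 3.2 Predicates and Least Delays

Let $P_{\alpha,c}(x)=H^b_\alpha(x+1)$ for the control $b(i)=2^{i^c}$. By Lemma 2.1(c), for large $x$,
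$$P_{\alpha,c}(x)\le D^g_{\alpha,c}(x)\ \text{ for all }g,\qquad D^g_{\alpha,c}(x)\le P_{\alpha,c+1}(x)\ \text{ for predicates }g.\tag{4}$$
The next lemma trades the exponential control for a factor $\omega$.

**Lemma 3.7.** *Let $\omega\le\alpha<\varepsilon_0$, $c\ge2$ and $r=c+2$. For all large $x$,*

*(a) $2^{P_{\alpha,c}(x)^3}\le H_{\omega\cdot\alpha}(2^{x^r})$;*

*(b) $H_{\omega\cdot\alpha}(2^{x^c})\le2^{P_{\alpha,r}(x)^r}$.*

*Proof of (a).* Write $\alpha=\lambda+k$ with $\lambda$ a limit and $k$ finite. Put $n=x+1+k$, $s=c+1$ and $P=P_{\alpha,c}(x)$. Then $P=H^b_\lambda(n)$ for $b(i)=2^{i^c}$.

Let $\beta_i$, for $n\le i<P$, be the standard descent of $\lambda$ from $n$ with this control. For large $x$ we have $N(\beta_i)\le2^{i^c}$. Write $\beta_i=\lambda_i+k_i$, with $\lambda_i$ zero or a limit and $k_i$ finite. We slow this sequence down twice.

First, for $i^s\le j<(i+1)^s$, let
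$$\beta'_j=\lambda_i+\big((i+k_i+1)^s-j\big).$$
These ordinals are below $\lambda$. They descend strictly while $i$ is fixed. They also descend when $i$ increases, because either $\lambda_{i+1}<\lambda_i$, or $\lambda_{i+1}=\lambda_i$ and $i+1+k_{i+1}\le i+k_i$. For large $x$,
$$N(\beta'_j)\le2^{s(i^c+1)}<2^{i^s}-1\le2^j-1.$$

Second, for $2^j\le m<2^{j+1}$, let
$$\gamma_m=\omega\cdot\beta'_j+(2^{j+1}-1-m).$$
The $\gamma_m$ are defined for $2^{n^s}\le m<2^{P^s}$. They descend strictly, lie below $\omega\cdot\alpha$, and satisfy $N(\gamma_m)<m$.

For large $x$ we have $2^{x^r}\ge2^{n^s}$, so we can shift the indices upwards to start at $2^{x^r}$. Lemma 2.1(b) then gives $H_{\omega\cdot\alpha}(2^{x^r})\ge2^{P^s}\ge2^{P^3}$. □ (for (a))

*Proof of (b).* Let $M=2^{x^c}$ and $K=H_{\omega\cdot\alpha}(M)$. Write the standard descent of $\omega\cdot\alpha$ from $M$, with identity control, as $\omega\cdot\beta_m+k_m$ for $M\le m<K$, where $k_m$ is finite. Then $\beta_m<\alpha$, and for large $x$ both $N(\beta_m)$ and $k_m$ are at most $m$. If $4m<K$, then $\beta_{4m}<\beta_m$, since $k_m$ cannot drop $3m$ times.

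For $i>x$ put $m_i=4^{i-x-1}M$. Then $m_i\le2^{2i+i^c}<2^{i^r}$. If $m_i<K$, then Lemma 2.1(b), applied to $\beta_{m_{x+1}}>\dots>\beta_{m_i}$, gives $P_{\alpha,r}(x)>i$. Taking $i=P_{\alpha,r}(x)$, we conclude that $K\le m_i<2^{i^r}$. □ (for (b))

**Theorem 3.8.** *Let $\omega^2\le\alpha<\varepsilon_0$, and let $\mathcal S$ be a set of predicates. Then*
$$\mathcal S\in\mathbf{PF}\mathcal T\mathbf{Pcp}_\alpha\mathbf{Ex}\iff\exists c\ge2:\ \mathcal S\subseteq\mathrm{TIME}\big(\lambda x.H_{\omega\cdot\alpha}(2^{x^c})\big).$$
*Furthermore, "⇐" holds for every $\mathcal S\subseteq\mathcal R$.*

*Proof.* "⇒": By Theorem 3.6, $\mathcal S\subseteq\mathrm{Hon}_{\alpha,c}$ for some $c$. Put $P=P_{\alpha,c+1}(x)$. By (4), each member of $\mathcal S$ has a program with runtime at most $(3P+1)^c\le2^{P^3}$ for almost all $x$. Apply Lemma 3.7(a).

"⇐": By Lemma 3.7(b) and (4), the given time bound is at most $2^{D^g_{\alpha,r}(x)^r}$, for every $g$ and almost all $x$. By (3), $\mathcal S\subseteq\mathrm{Hon}_{\alpha,c'}$ for some $c'$. Apply Theorem 3.6. □

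For $\gamma\le\varepsilon_0$ let $\mathcal C_\gamma=\bigcup_{\beta<\gamma}\mathrm{TIME}(H_\beta)$. The following identifications are classical [Wai72, BCW94, SW12]; see also [Sch16, §2.2].

- $\mathcal C_{\omega^k}=\mathcal E^k$ for $k\ge3$, and $\mathcal E^3$ consists of the elementary functions.
- $\mathcal C_{\omega^\omega}$ consists of the primitive recursive functions.
- $\mathcal C_{\omega_{n+1}}$, for $n\geq1$, consists of the provably total computable functions of $\mathrm I\Sigma_n$.
- $\mathcal C_{\varepsilon_0}$ consists of those of Peano Arithmetic.

So the next theorem yields the table in Section 1.

**Theorem 3.9.** *Let $\alpha=\omega^2\cdot\xi$ with $0<\xi\le\varepsilon_0$. Then*

*(a) $\mathcal C_{\omega\cdot\alpha}\in\mathbf{PF}\mathcal T\mathbf{Pcp}_\alpha\mathbf{Ex}$;*

*(b) $\mathcal C_{\omega\cdot\alpha}\notin\mathbf{PFPcs}_\lambda\mathbf{Ex}$ for every $\lambda<\alpha$.*

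*Proof of (a).* For $\alpha<\varepsilon_0$, use Lemma 2.1(c) and Theorem 3.8.

For $\alpha=\varepsilon_0$ we build a timer that ignores the values of the data. Given $x$, let $\gamma_0=\omega_x$ and $\gamma_{j+1}=\gamma_j[x+1+j]$. Fix a polynomial $p$ such that $p_j=p(|\gamma_j|+x+j)$ bounds the time needed to compute $\gamma_{j+1}$ from $\gamma_j$.

For each $j$ with $\gamma_j>0$ in turn, the timer for $x$ runs through the counts
$$\omega\cdot\gamma_j+p_j,\ \dots,\ \omega\cdot\gamma_j+1,\ \omega\cdot\gamma_j.$$
Afterwards it outputs $0$. It needs $\gamma_{j+1}$ only after $p_j$ further data have arrived, so it takes polytime. Its deadline for $x$ is at least $H_{\omega_x}(x+1)$. By Lemma 2.1(c), this eventually bounds $H_\beta(x)$ for each $\beta<\varepsilon_0$. Apply Lemma 3.3. □ (for (a))

*Proof of (b).* Suppose otherwise. By raising $\lambda$ we may assume that it is a limit ordinal, still below $\alpha$. The set $\mathcal C_{\omega\cdot\alpha}$ contains all functions of finite support, so the learner is consistent at every sequence.

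By Lemma 3.4 with $B(L)=4^L$, Lemma 3.2(b) and (4), there is a $c\ge2$ such that every predicate in $\mathcal C_{\omega\cdot\alpha}$ lies in $\mathrm{TIME}(t)$, where $t(x)=2^{P_{\lambda,c}(x)^2}$.

For $x=\langle e,y\rangle$, let $g(x)=1$ if $\Phi_e(x)\le t(x)$ and $\varphi_e(x)=0$, and let $g(x)=0$ otherwise. Then $g\notin\mathrm{TIME}(t)$. By Lemma 2.1(d), $P_{\lambda,c}(x)$ is computable in time polynomial in its value. So $g$ is computable in time polynomial in $t(x)$. By Lemmas 3.7(a) and 2.1(c), for large $x$ this time is at most
$$2^{P_{\lambda,c}(x)^3}\le H_{\omega\cdot\lambda}(2^{x^{c+2}})\le H_{\omega\cdot\lambda}(H_{\omega^2\cdot2}(x))=H_{\omega\cdot(\lambda+\omega\cdot2)}(x).$$
Since $\lambda+\omega\cdot2<\alpha$, we get $g\in\mathcal C_{\omega\cdot\alpha}$, a contradiction. □ (for (b))

### 3.3 Delays below $\omega^2$

Let $\mathbf E_k$ and $\mathbf{NE}_k$ consist of the sets accepted in deterministic and nondeterministic time $\exp^k((x+2)^c)$, respectively, for some $c$. Since $x$ is exponential in $|x|$, we have $\mathbf E_0=\mathbf E$ and $\mathbf{NE}_0=\mathbf{NE}$. The case $k=1$ gives the doubly exponential classes $\mathbf{EE}$ and $\mathbf{NEE}$. $\mathbf{UE}$ is the version of $\mathbf{NE}$ with at most one accepting computation per input.

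We do not decide whether Theorem 3.6 extends below $\omega^2$. By the next theorem, either answer would settle an open question of complexity theory.

**Theorem 3.10.** *Let $\alpha=\omega\cdot k+m$, with $k$ and $m$ finite.*

*(a) Let $k\ge1$. A set $A$ is in $\mathbf{NE}_k\cap\mathbf{coNE}_k$ iff there is a predicate $g$ with $\forall x:g(2x)=\chi_A(x)$ and $\{g\}\in\mathbf{PF}\mathcal T\mathbf{Pcp}_\alpha\mathbf{Ex}$.*

*(b) If $\mathbf E=\mathbf{NE}$, then (i), (ii) and (iii) of Theorem 3.6 are equivalent for $\alpha$.*

*(c) Suppose that (i) implies (iii) for $\alpha$. If $k\ge1$, then $\mathbf E_k=\mathbf{NE}_k\cap\mathbf{coNE}_k$. If $k=0$, then $\mathbf E=\mathbf{UE}\cap\mathbf{coUE}$.*

*Proof of (a).* By (1), $D^g_{\alpha,c}(x)$ is obtained from $x+1+m$ by $k$ applications of $n\mapsto n+1+2^{\|g[n]\|^c}$. So for each $c$ there is a $c'$ with
$$\exp^k((x+2)^c)\le D^g_{\alpha,c}(x)\le\exp^k((x+2)^{c'}).\tag{5}$$
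The left inequality holds for all total $g$, and the right one for predicates.

"⇐": Given $x$, guess a $\{0,1\}$-valued certificate $\tau$ for $2x$, as in the proof of Lemma 3.4, and read off $\tau(2x)$. By (2) this value is $\chi_A(x)$. By Lemma 3.2(b) and (5), for almost all $x$ there is such a certificate with at most $\exp^k((2x+2)^{c'})$ elements. Hence $A$ and its complement are in $\mathbf{NE}_k$.

"⇒": Choose $c\geq1$, $W(x)=\exp^k((x+2)^c)$ and a polytime relation $V$ such that
$$\chi_A(x)=a\iff\exists w\in\{0,1\}^{W(x)}:V(x,a,w).$$
Let $w_x$ be the least witness for $x$. The intervals $[W(x),2W(x))$ are pairwise disjoint. Put $g(2x)=\chi_A(x)$. Let the values $g(2p+1)$ for $W(x)\le p<2W(x)$ spell $w_x$, and let all other values be $0$. By exhaustive search, $g(2p+1)$ is computable in time $2^{O(p)}$.

Use the timer $d_{\alpha,c+2}$, and fix a program $e$ for $g$. On input $\sigma$, the learner performs two kinds of test.

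- If $2p+1$ is due, then $\#\sigma\ge2^p$ by (5). The learner computes $g(2p+1)$ and tests whether it equals $\sigma(2p+1)$.
- If $2x$ is due, then $\#\sigma\ge4W(x)$ by (5). The learner reads the string $w$ that $\sigma$ has in the place of $w_x$. It tests whether $w$ is binary and $V(x,\sigma(2x),w)$ holds.

It outputs $e$ if all tests succeed, and $\mathrm{patch}_0(\sigma)$ otherwise. This takes polytime. If all tests succeed, then $\sigma$ agrees with $g$ at all due positions. So the learner is complete at every $\sigma$. On initial segments of $g$ it always outputs $e$. □ (for (a))

*Proof of (b).* Only (ii) ⇒ (iii) needs an argument. It follows from the last clause of Lemma 3.4 and from Lemma 3.2(b). □ (for (b))

*Proof of (c).* For $k\ge1$, let $A\in\mathbf{NE}_k\cap\mathbf{coNE}_k$ and take $g$ from (a). Then (iii) and (5) give $A\in\mathbf E_k$.

For $k=0$, take unambiguous machines for $A\in\mathbf{UE}\cap\mathbf{coUE}$ and for its complement. Let $g(x)$ code $\chi_A(x)$ together with the one accepting computation on $x$. Then $|g(x)|$ is polynomial in $x$, and "$\sigma$ is an initial segment of $g$" is polytime decidable. A learner can output a fixed program for $g$ on such $\sigma$, and $\mathrm{patch}_0(\sigma)$ elsewhere. So $\{g\}$ satisfies (i). Since $D^g_{m,c}(x)=x+1+m$, (iii) makes $g$ computable in time polynomial in $x$. Thus $A\in\mathbf E$. □ (for (c))

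## 4 General Results

### 4.1 Delay and Reliability

**Definition 4.1** ([BB75, Min76]). A computable learner $h$ is *reliable on* a total function $g$ iff, whenever $h$ converges on $g$, its final conjecture is a program for $g$.

**Theorem 4.2.** *Let $\mathcal S\subseteq\mathcal R$. In each of (a) and (b), the three conditions are equivalent.*

*(a)*

- *$\mathcal S$ has a learner that is reliable on all computable functions.*
- *$\mathcal S\in\mathcal T\mathbf{Pcp}_G\mathbf{Ex}$ for some countdown graph $G$.*
- *$\mathcal S\in\mathbf{PF}\mathcal T\mathbf{Pcp}_G\mathbf{Ex}$ for some polytime decidable countdown graph $G$.*

*(b)*

- *$\mathcal S$ has a learner that is reliable on all total functions.*
- *$\mathcal S\in\mathcal T\mathbf{Pcp}_u\mathbf{Ex}$ for some $u$ in some system of ordinal notations.*
- *$\mathcal S\in\mathbf{PF}\mathcal T\mathbf{Pcp}_u\mathbf{Ex}$ for some $u$ in some feasible system.*

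*Proof.* In each part the third condition implies the second. The second implies the first, because a learner that is complete everywhere is reliable on each $g$ whose deadlines are all finite.

Now let $h$ be as in the first condition. Call $x<\#\sigma$ *settled at* $\sigma$ iff the computation of $e=h(\sigma[x+1])$ halts within $\#\sigma$ steps and at least one of the following holds:

- $\Phi_e(x)\le\#\sigma$;
- for some $n$ with $x<n\le\#\sigma$, the computation of $h(\sigma[n])$ halts within $\#\sigma$ steps with a value other than $e$.

This property is polytime decidable and persists under extension. If $h$ is reliable on $g$, then every $x$ is settled at some $g[n]$. If $h$ converges on $g$ to $e$, then for almost all $x$,
$$x\text{ is settled at }g[n]\ \Rightarrow\ \Phi_e(x)\le n.\tag{6}$$

For (a), let the vertices of $G$ be the pairs $(x,\sigma)$ such that $x<\#\sigma$ and $x$ is not settled at $\sigma$. Draw an edge from $(x,\sigma)$ to $(x,\sigma')$ iff $\sigma'$ extends $\sigma$ by one element. An infinite computable path would give a computable function on which some $x$ is never settled. So $G$ is a countdown graph. For the timer $d(\sigma,x)=(x,\sigma)$, a position is due iff it is settled. By (6), $\mathcal S\subseteq\mathrm{Hon}(d,1)$, and Lemma 3.3 applies. □ (for (a))

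For (b), the same graph has no infinite path at all. Order its vertices first by $x$, and then by the Kleene–Brouwer order on $\sigma$, in which proper extensions are smaller. Add a largest element $\top$. This gives a polytime well-order $\prec$, and each edge of $G$ descends in it. Identify each element with its rank.

We turn $\prec$ into a feasible system; compare the constructions in [CKP07]. An *exponent* is a formal sum $\omega^{a_1}n_1+\dots+\omega^{a_k}n_k$ with $a_1\succ\dots\succ a_k$. A *notation* is a formal sum $\omega^{\xi_1}m_1+\dots+\omega^{\xi_l}m_l$ with decreasing exponents $\xi_i$. Empty sums are allowed, and coefficients are positive and written in binary.

The usual algorithms for comparing, adding and multiplying normal forms use the $a_i$ only through comparisons, so they take polytime. Finite parts are explicit.

It remains to give fundamental sequences. Let a limit notation end in $\omega^\xi$, where $\xi=\xi'+\omega^a$. For its $n$-th approximation, replace one copy of $\omega^\xi$ by
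$$\omega^{\xi'+\omega^{a(n)}\cdot n}\cdot(n+1).$$
Here $a(n)$ is the $\prec$-largest element below $a$ with code at most $n$. If there is none, the term $\omega^{a(n)}\cdot n$ is dropped. These approximations increase strictly to the limit, and they take time polynomial in $n$ and the length of the notation. So the system is feasible.

Let $u=\omega^{\omega^\top}$. Let the timer output $\omega^{\omega^{(x,\sigma)}}$ while $x$ is not settled at $\sigma$, and $u$ afterwards. Again a position is due iff it is settled. Now (6) and Lemma 3.3 finish the proof. □ (for (b))

The notations just used were tailored to the learner. We next determine which reliable learners are captured by the Cantor system.

Let $\mathsf T$ be $\mathrm I\Sigma_n(g)$ for some $n\ge1$, or $\mathrm{PA}(g)$. These are the usual theories of arithmetic with one free function symbol $g$, which may occur in induction formulas. Put $|\mathrm I\Sigma_n(g)|=\omega_{n+1}$ and $|\mathrm{PA}(g)|=\varepsilon_0$.

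A learner is *provably reliable in* $\mathsf T$ iff, for some program for it, $\mathsf T$ proves that the program is total and reliable on $g$. No bound is placed on its runtime.

We use the ordinal analysis of $\mathsf T$ in the following form. Part (a) is due to Gentzen [Gen43]; see [Som95] for the fragments. Part (b) goes back to Kreisel [Kre52], and the formulation by iterative algorithms follows [Avi02].

**Theorem 4.3** (known).

*(a) For each $\beta<|\mathsf T|$, $\mathsf T$ proves, of any given sequence primitive recursive in $g$, that it is not an infinite descending sequence below $\beta$.*

*(b) Suppose that $\theta$ is $\Sigma_1$ in $g$ and $\mathsf T\vdash\forall x\exists y\,\theta(x,y,g)$. Then there are $\beta<|\mathsf T|$ and primitive recursive functions* start, next, query, norm *and* result *with the following property. Given $x$ and a total $g$, let*
$$q_0=\mathrm{start}(x),\qquad q_{j+1}=\mathrm{next}(q_j,g(\mathrm{query}(q_j))),\qquad\beta_j=\mathrm{norm}(q_j).$$
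*Let $J$ be least such that $\beta>\beta_0>\dots>\beta_J$ fails. Then $\theta(x,\mathrm{result}(q_J),g)$ is true.*

**Theorem 4.4.** *A set $\mathcal S\subseteq\mathcal R$ has a learner that is provably reliable in $\mathsf T$ iff $\mathcal S\in\mathbf{PF}\mathcal T\mathbf{Pcp}_\alpha\mathbf{Ex}$ for some $\alpha<|\mathsf T|$.*

*Proof.* "⇐": We may assume $\alpha\ge\omega^2$. The given learner need not be provably complete. But by Theorem 3.6, $\mathcal S$ is also learned by the learner of Lemma 3.3 for some timer $d_{\alpha,c}$. That learner is primitive recursive. It outputs either a table of its data or a program it has checked on all due data, so $\mathrm I\Sigma_1$ proves it complete at every sequence.

By Theorem 4.3(a), $\mathsf T$ proves that every position becomes due on $g$. Hence $\mathsf T$ proves that a final conjecture on $g$ is correct at every position.

"⇒": Let $h$ learn $\mathcal S$ and be provably reliable in $\mathsf T$. Let $\theta(x,y,g)$ be the $\Sigma_1$ formula
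$$\Phi_{h(g[x+1])}(x)\le y\ \vee\ \big(y>x\wedge h(g[y])\ne h(g[x+1])\big).$$
Then $\mathsf T\vdash\forall x\exists y\,\theta$. Take $\beta$ and the five functions from Theorem 4.3(b). If $h$ converges on $g\in\mathcal S$ to $e$, then the second disjunct is false for almost all $x$. So $\Phi_e(x)\le\mathrm{result}(q_J)$ for almost all $x$. The following claim therefore gives $\mathcal S\subseteq\mathrm{Hon}_{\alpha,1}$, and Theorem 3.6 finishes the proof.

*Claim.* There is an $\alpha$ with $\omega^2\le\alpha<|\mathsf T|$ such that $\mathrm{result}(q_J)\le D^g_{\alpha,1}(x)$ for all $g$ and all large $x$.

*Proof of Claim.* Let $N$ be $0$ on non-notations. Choose an increasing primitive recursive $t$ such that, for all $q\le L$ and $z<2^L$, $t(L)$ exceeds each of
$$\mathrm{start}(q),\quad\mathrm{query}(q),\quad\mathrm{result}(q),\quad\mathrm{next}(q,z),\quad N(\mathrm{norm}(\mathrm{start}(q))),\quad N(\mathrm{norm}(\mathrm{next}(q,z))).$$
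Choose $k\ge1$ with $H_{\omega^k}(L)\ge L+t(L)$ for all large $L$. Put $\alpha=\omega^{k+1}\cdot(1+\beta+1)$. The ordinals below $|\mathsf T|$ are closed under sums and products, so $\alpha<|\mathsf T|$.

Let $n_0=x+1$ and $n_{i+1}=n_i+t(\|g[n_i]\|)$. We show by induction that
$$q_j\le n_{2j+1}\quad\text{and}\quad N(\beta_j)\le n_{2j+1}.\tag{7}$$
For $j=0$ this holds by the choice of $t$. If it holds for $j$, then $\mathrm{query}(q_j)<n_{2j+2}$. So the answer to this query is an entry of $g[n_{2j+2}]$, and is less than $2^{\|g[n_{2j+2}]\|}$. The choice of $t$ now gives (7) for $j+1$. In particular, $\mathrm{result}(q_J)\le n_{2J+2}$.

Define $\xi_0>\xi_1>\dots>\xi_{2J+1}$ by $\xi_0=\omega\cdot(1+\beta)$, $\xi_{2J+1}=0$ and, for $j<J$,
$$\xi_{2j+1}=\omega\cdot(1+\beta_j)+1,\qquad\xi_{2j+2}=\omega\cdot(1+\beta_j).$$
Let $i\le2J+1$ and $L=\|g[n_i]\|$. Let $\rho_L>\rho_{L+1}>\cdots$ be the standard descent of $\omega^k$ from $L$, with identity control. For large $x$ it has at least $t(L)=n_{i+1}-n_i$ members. For $0\le l<t(L)$ put
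$$\gamma_{n_i+l}=\omega^k\cdot\xi_i+\rho_{L+l}.$$
The $\gamma_m$, for $x+1\le m<n_{2J+2}$, descend strictly and lie below $\alpha$.

For large $x$ we have $N(\rho_{L+l})\le L+l\le\|g[n_i+l]\|$. Together with (7), this gives
$$N(\gamma_m)\le\|g[m]\|+N(\beta)+k+2<2^{\|g[m]\|}.$$
By Lemma 2.1(b), $D^g_{\alpha,1}(x)\ge n_{2J+2}$. □ (for Claim) □ (for Theorem)

### 4.2 Dependence on the System of Notations

Collapses at $\omega^2$ under a free choice of notations are known for subrecursive hierarchies [Fef62]. The dependence of ordinal mind change bounds on notations was studied in [Amb95]. The next theorem shows that, for delayed postdiction, feasibility removes this dependence exactly below $\omega^2$. So the explicit bounds of Section 3 do require a fixed choice of notations.

**Theorem 4.5.**

*(a) If $u$ is a notation for $\alpha<\omega^2$ in any feasible system, then $\mathbf{PF}\mathcal T\mathbf{Pcp}_u\mathbf{Ex}=\mathbf{PF}\mathcal T\mathbf{Pcp}_\alpha\mathbf{Ex}$.*

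*(b) For every $\mathcal S\in\mathcal T\mathbf{Pcp}_0\mathbf{Ex}$ there is a feasible system with a notation $u$ for $\omega^2$ such that $\mathcal S\in\mathbf{PF}\mathcal T\mathbf{Pcp}_u\mathbf{Ex}$. In particular, this holds for every uniformly computable set of total functions.*

*Proof of (a).* Fix notations for the finitely many ordinals $\omega\cdot j\le\alpha$. To translate a notation below $u$ into the Cantor system, compare its limit part with these and extract its finite part. To translate back, add a notation for the finite part to one of the fixed notations. Both translations take polytime. If non-vertices are sent to non-vertices, both preserve deadlines. □ (for (a))

*Proof of (b).* Let $h$ witness $\mathcal S\in\mathcal T\mathbf{Pcp}_0\mathbf{Ex}$. Let $t(L)$ be the largest $\Phi_{h(\sigma)}(x)$ with $\|\sigma\|\le L$ and $x<\#\sigma$, or $0$ if there is none. Then $t$ is computable, and each $g\in\mathcal S$ lies in $\mathrm{TIME}(\lambda x.t(\|g[x+1]\|))$.

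Fix a machine that prints $t(0),t(1),\dots$ as tallies. Let $s(i)\ge1$ be the step at which it finishes $t(i)$, and put $U(i)=2^{2^i\cdot s(i)}$. Then $U(i)\ge t(i)$ and $U(i+1)\ge U(i)^2$. In time polynomial in $i+l$, one can test $U(i)\le2^l$, and if so compute $U(i)$.

A *numeral* is a list of binary integers $a,a_0,\dots,a_m$, standing for $a+\sum_ia_iU(i)$. Numerals can be added, subtracted and multiplied by binary integers in polytime.

*Claim.* The sign of a numeral is polytime computable.

*Proof of Claim.* If all $a_i$ vanish, this is trivial, so assume $a_m\ne0$. Choose $l$, linear in the length of the numeral, such that the absolute values of the coefficients sum to less than $2^l$. If $U(m)\le2^{2l}$, evaluate the numeral. Otherwise the terms other than $a_mU(m)$ have total absolute value less than $2^l\sqrt{U(m)}<U(m)$. So the sign is that of $a_m$. □ (for Claim)

As notations for the ordinals below $\omega^\omega$, take the expressions
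$$\omega^{e_1}A_1+\dots+\omega^{e_r}A_r+n.$$
Here $e_1>\dots>e_r\ge1$ and $n\geq0$ are written in binary, and the $A_i$ are positive numerals. By the claim, recognizing and comparing notations take polytime.

Ordinal addition needs only sums of numerals. Ordinal multiplication copies numerals, adds exponents, and multiplies one coefficient by the finite part of the right factor. That finite part is binary, so two numerals are never multiplied. A fundamental sequence replaces the last term $\omega^eA$ by $\omega^e(A-1)+\omega^{e-1}n$, with zero terms omitted. The other operations are immediate, so the system is feasible.

Let $u$ be a notation for $\omega^2$. With $L=\|\sigma[x+1]\|$, put
$$d(\sigma,x)=\omega\cdot\big(U(L)-(\#\sigma-x-1)\big)$$
if the numeral in parentheses is positive, and $d(\sigma,x)=0$ otherwise. This is a polytime $u$-timer, and $d^g(x)\ge U(\|g[x+1]\|)$. Hence $\mathcal S\subseteq\mathrm{Hon}(d,1)$, and Lemma 3.3 applies. □ (for (b))

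## References

[Amb95] A. Ambainis. The power of procrastination in inductive inference: How it depends on used ordinal notations. In *EuroCOLT 1995*, LNCS 904, pages 99–111. Springer, 1995.

[Avi02] J. Avigad. Ordinal analysis without proofs. In *Reflections on the Foundations of Mathematics*, Lecture Notes in Logic 15, pages 1–36. Association for Symbolic Logic, 2002.

[AZ08] Y. Akama and T. Zeugmann. Consistent and coherent learning with δ-delay. *Information and Computation*, 206:1362–1374, 2008.

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[BCW94] W. Buchholz, A. Cichon, and A. Weiermann. A uniform approach to fundamental sequences and hierarchies. *Mathematical Logic Quarterly*, 40:273–286, 1994.

[Boo74] R. Book. Tally languages and complexity classes. *Information and Control*, 26:186–193, 1974.

[CK08] J. Case and T. Kötzing. Dynamically delayed postdictive completeness and consistency in learning. In *ALT 2008*, LNCS 5254. Springer, 2008. Numbering follows the full version of July 4, 2008.

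[CK09] J. Case and T. Kötzing. Difficulties in forcing fairness of polynomial time inductive inference. In *ALT 2009*, LNCS 5809. Springer, 2009.

[CKP07] J. Case, T. Kötzing, and T. Paddock. Feasible iteration of feasible learning functionals. In *ALT 2007*, LNCS 4754, pages 34–48. Springer, 2007.

[Fef62] S. Feferman. Classifications of recursive functions by means of hierarchies. *Transactions of the AMS*, 104:101–122, 1962.

[FS95] H. Friedman and M. Sheard. Elementary descent recursion and proof theory. *Annals of Pure and Applied Logic*, 71:1–45, 1995.

[Ful88] M. Fulk. Saving the phenomena: Requirements that inductive inference machines not contradict known data. *Information and Computation*, 79:193–209, 1988.

[Gen43] G. Gentzen. Beweisbarkeit und Unbeweisbarkeit von Anfangsfällen der transfiniten Induktion in der reinen Zahlentheorie. *Mathematische Annalen*, 119:140–161, 1943.

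[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[Kre52] G. Kreisel. On the interpretation of non-finitist proofs, Part II. *Journal of Symbolic Logic*, 17:43–58, 1952.

[KS81] J. Ketonen and R. Solovay. Rapidly growing Ramsey functions. *Annals of Mathematics*, 113:267–314, 1981.

[Min76] E. Minicozzi. Some natural properties of strong identification in inductive inference. *Theoretical Computer Science*, 2:345–360, 1976.

[Pit89] L. Pitt. Inductive inference, DFAs, and computational complexity. In *AII 1989*, LNAI 397, pages 18–44. Springer, 1989.

[RC94] J. Royer and J. Case. *Subrecursive Programming Systems: Complexity and Succinctness*. Birkhäuser, 1994.

[Sch14] S. Schmitz. Complexity bounds for ordinal-based termination. In *Reachability Problems 2014*. Springer, 2014. arXiv:1407.5896.

[Sch16] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory*, 8(1), 2016. arXiv:1312.5686.

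[Som95] R. Sommer. Transfinite induction within Peano arithmetic. *Annals of Pure and Applied Logic*, 76:231–289, 1995.

[SW12] H. Schwichtenberg and S. Wainer. *Proofs and Computations*. Cambridge University Press, 2012.

[Wai72] S. Wainer. Ordinal recursion, and a refinement of the extended Grzegorczyk hierarchy. *Journal of Symbolic Logic*, 37:281–292, 1972.
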